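# A Short Proof of Event-Triggered Stabilization Under Bounded Bit Rates, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Tallapragada and Cortés on event-triggered stabilization of disturbed linear systems over channels with bounded packet size and bounded delay. The theorem asserts that packets never need to exceed the channel limit, that transmissions and receptions are uniformly separated, and that a prescribed exponential bound holds. We give a short proof in which a single piecewise-affine function describes the whole design. The proof also yields an explicit separation time. It requires three conditions that the original argument uses but the original statement omits: a positive prediction horizon, an initial performance margin, and a restriction on the growth of the encoding error during a delay. Examples show that the theorem is false if any one of them is dropped. The last condition is automatic when the delay equals the horizon, and it is not needed if the channel test is applied over the whole horizon.

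## I. Introduction

A sensor that closes a feedback loop over a digital channel must decide when to transmit and how many bits to send. Tallapragada and Cortés [1] make both decisions from the current state, for a linear plant with bounded disturbance, bounded packets, and bounded delay. Their main result, [1, Theorem V.4], states that this design is implementable and achieves a prescribed convergence rate. Our aim is to prove that result by a shorter route.

*Literature Review:* The design in [1] combines dynamic quantization, as in [2], with event-triggered control, as in [3]. It uses two triggers, one protecting performance and the other protecting the packet size. Its analysis draws on six lemmas and on an estimate from the proof of an earlier theorem. It involves three crossing-time functions, two comparison arguments, and a perturbation of a design parameter. The sequel [4] treats time-varying channels without disturbances and imports the crossing-time lemmas from [1]. It also contains a short algebraic bound on the channel trigger [4, Lemma 3.5], which is the closest precedent for our Lemma III.3. Other developments concern different designs, which exploit the timing of events [5] or treat the performance bound as a barrier [6]. We know of no other proof of the theorem considered here.

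*Statement of Contributions:* We show that the two triggers together amount to a single condition $F\ge1$, where $F$ is the maximum of two increasing affine functions of two variables. Every reception brings $F$ down to at most a constant $q<1$, and until the next transmission $F$ grows at rate at most a constant $L$. Events are therefore at least $(1-q)/L$ apart. The argument needs no crossing-time functions, no parameter perturbation, and only one comparison argument.

Theorem III.5 retains the trigger, packet sizes, disturbance bound, delay bound, and all three conclusions of [1, Theorem V.4]. However, that theorem is false as stated in the arXiv version, to which all our references to [1] refer. We add conditions (C1)–(C3) of Section II-B. The proof in [1] uses each of them, and we show that none can be omitted. For plants and delays that violate (C3), Corollary III.6 gives the same conclusions with a modified channel test.

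No result of [1] is assumed. Lemma III.2 and the first inequality of Lemma III.3 adapt calculations from [1, Lemmas IV.1 and IV.2] and are proved in full. Lemma III.1 is an instance of the one-dimensional maximum principle [7, Ch. 1]. Bounding inter-event times by the time a trigger function needs to climb to its threshold is the standard idea of [3].

*Organization:* Section II describes the system, the design, and the hypotheses. Section III proves the main result. Section IV gives the counterexamples, and Section V concludes. The appendix proves two auxiliary lemmas.

*Notation:* We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms and their induced matrix norms. The extreme eigenvalues of a symmetric matrix are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$. We set $[s]_+=\max\{s,0\}$, $\mathbb N=\{1,2,\dots\}$, and $\min\emptyset=\infty$. Inequalities between vectors are componentwise, and differential inequalities hold almost everywhere.

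## II. Problem Statement

The model and the design in this section are those of [1], in condensed notation.

### A. Plant, Encoding Scheme, and Control Objective

The plant is

$$\dot x=Ax+Bu+v,\qquad u=K\hat x,\qquad \|v(t)\|_2\le\nu, \tag{1}$$

where $x\in\mathbb R^n$, $BK\neq0$, and $\bar A=A+BK$ is Hurwitz. At time $t_k$, $k\in\mathbb N$, the sensor sends $np_k$ bits. They arrive at $r_k=t_k+\Delta_k$, where $\Delta_k=\Delta(t_k,p_k)$. We set $r_0=t_0$. Signals evaluated at $t_k$ are read before the $k$th update, and signals evaluated at $r_k$ are read after it.

Between updates, $\dot{\hat x}=\bar A\hat x$, so the error $x_e=x-\hat x$ obeys $\dot x_e=Ax_e+v$. The $k$th packet specifies a point $\xi_k$ with $\|x(t_k)-\xi_k\|_\infty\le\delta_k$, and the update is

$$\hat x(r_k)=e^{\bar A\Delta_k}\hat x(t_k)+e^{A\Delta_k}\big(\xi_k-\hat x(t_k)\big). \tag{2}$$

Here $\delta_0\ge\|x_e(t_0)\|_\infty$ is given and, between $r_k$ and $r_{k+1}$,

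$$d_e(t)=\|e^{A(t-t_k)}\|_\infty\delta_k+\nu\int_0^{t-t_k}e^{\|A\|_2s}\,ds,\qquad \delta_{k+1}=2^{-p_{k+1}}d_e(t_{k+1}). \tag{3}$$

On that interval, with $\xi_0=\hat x(t_0)$, the update (2) gives

$$x_e(t)=e^{A(t-t_k)}\big(x(t_k)-\xi_k\big)+\int_{t_k}^te^{A(t-s)}v(s)\,ds .$$

Hence $\|x_e\|_\infty\le d_e$. The next accuracy $\delta_{k+1}$ is then attainable by dividing a cube into $2^{np_{k+1}}$ equal cubes.

Let $P$ and $Q$ be symmetric positive definite with $P\bar A+\bar A^TP=-Q$, and let $V(x)=x^TPx$. The objective is

$$V(x(t))\le V_d(t)=(V_d(t_0)-V_0)e^{-\beta(t-t_0)}+V_0,$$

where $\beta>0$, $V_d(t_0)>0$, and $V_d(t_0)\ge V_0\ge0$. For $\tau\ge0$,

$$\dot V_d\ge-\beta V_d,\qquad V_d(t+\tau)\ge\max\{e^{-\beta\tau}V_d(t),\,V_0\}. \tag{4}$$

Throughout, we assume that for some $a>1$ and $\sigma\in(0,1)$,

$$W=\frac{\lambda_m(Q)}{\lambda_M(P)}-a\beta>0,\qquad \sqrt{V_0}\ge\frac{2\|P\|_2\,\nu}{\sigma(a-1)\beta\sqrt{\lambda_m(P)}}. \tag{5}$$

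### B. Trigger Design and Assumptions

Reading $\nu/\sqrt{V_0}$ as $0$ when $\nu=0$, define

$$w=\frac{\lambda_m(Q)}{\lambda_M(P)}-\beta,\qquad \theta=\|A\|_2+\frac\beta2,\qquad c=\frac{W\sqrt{\lambda_m(P)}}{2\sqrt n\,\|PBK\|_2},$$

$$c_1=\frac{2\|P\|_2}{\sqrt{\lambda_m(P)}}\frac{\nu}{\sqrt{V_0}},\qquad \gamma=\frac{\nu}{c\sqrt{V_0}},$$

$$g(\tau)=\|e^{A\tau}\|_\infty e^{\beta\tau/2},\qquad \alpha(\tau)=\gamma\int_0^\tau e^{\|A\|_2s}ds,\qquad \kappa(\tau)=W\int_0^\tau e^{(w+\theta)s}ds .$$

The sensor monitors the pair $z=(b,\epsilon)$ formed by the performance ratio and the normalized error bound,

$$b(t)=\frac{V(x(t))}{V_d(t)},\qquad \epsilon(t)=\frac{d_e(t)}{c\sqrt{V_d(t)}} .$$

We write $z_0=(b_0,\epsilon_0)$ for a generic point of $\mathbb R^2_{\ge0}$. The predicted performance ratio $\tilde b(\tau,z_0)$ is the solution $y(\tau)$ of

$$\dot y=-wy+f(\tau,\epsilon_0),\quad y(0)=b_0,\qquad f(\tau,\epsilon_0)=W\big(\epsilon_0e^{\theta\tau}+\alpha(\tau)\big)+c_1. \tag{6}$$

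It is nonnegative, and it is affine in $z_0$:

$$\tilde b(\tau,z_0)=e^{-w\tau}\big(b_0+\kappa(\tau)\epsilon_0\big)+\tilde b(\tau,(0,0)). \tag{7}$$

Given a design parameter $T>0$, let

$$\rho_T(s)=1+\frac{1-s}{\kappa(T)},\qquad \bar h(\tau,z_0,p)=\frac{2^{-p}g(\tau)\epsilon_0+\alpha(\tau)}{\rho_T(\tilde b(\tau,z_0))}. \tag{8}$$

The latter quantity is denoted $\bar h_{\rm ch}(\tau,b_0,\epsilon_0,\epsilon_0/2^p)$ in [1]. For a packet limit $n\bar p$, with $\bar p\in\mathbb N$, and a horizon $T_M$, the design is

$$t_{k+1}=\min\{t\ge r_k:\ \tilde b(T_M,z(t))\ge1\ \text{ or }\ \bar h(T_M,z(t),\bar p)\ge1\}, \tag{9}$$

$$\underline{p_k}=\min\{p\in\mathbb N:\ \bar h(T_M,z(t_k),p)\le1\}. \tag{10}$$

To state the admissible delays, let $y_1(\tau)=\tilde b(\tau,(1,1))$ and

$$J(\tau)=\frac1{\kappa(T)}\int_0^\tau f(s,\rho_T(0))\,ds,\qquad \phi(\tau)=\frac{g(\tau)}{2^{\bar p}}\big(1+\rho_T(0)J(\tau)\big)+\frac{\alpha(\tau)}{\rho_T(y_1(\tau))}.$$

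The constants called $\Gamma_1(1,1)$ and $T^*$ in [1] are

$$\Gamma=\min\{\tau\ge0: y_1(\tau)=1,\ \dot y_1(\tau)\ge0\},\qquad T^*=\min\{\tau\ge0:\phi(\tau)=1\}.$$

From the channel assumption of [1], we need only the following.

**(A)** For all $t$ and all $p\le\bar p$, $\ 0\le\Delta(t,p)\le T_M<\min\{\Gamma,T,T^*\}$.

By (5), $\dot y_1(0)=c_1-(a-1)\beta<0$. Also, $\phi(0)=2^{-\bar p}<1$. Thus $\Gamma$ and $T^*$ are positive, and (A) implies by continuity that

$$y_1<1\ \text{ on }(0,T_M],\qquad \phi<1\ \text{ on }[0,T_M]. \tag{11}$$

The three conditions missing from the statement of [1, Theorem V.4] are:

- **(C1)** $T_M>0$.
- **(C2)** $\tilde b(T_M,z(t_0))\le1$.
- **(C3)** $g(\Delta_k)\le g(T_M)$ for every $k\in\mathbb N$.

**Remark II.1** *(Role of the Added Conditions).* The proof in [1] uses (C1) when it applies Lemmas V.2 and V.3, which require a positive horizon. It asserts (C2) when proving claim (iii). The proof of its Lemma V.3 takes the numerator of $\bar h$ to be increasing in $\tau$ for all data, which implies (C3).

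Condition (C3) holds for every plant if $\Delta_k\equiv T_M$, as in the simulations with delay in [1]. It holds for all admissible delays if $g$ is nondecreasing on $[0,T_M]$. An instantaneous channel is compatible with (C1), since it satisfies (A) for every small $T_M>0$. •

## III. Event-Triggered Control with a Single Trigger Function

In this section we assume (5), (A), and (C1). We use the constants

$$\chi=e^{-wT_M}\kappa(T_M)\in(0,\kappa(T)),\qquad \lambda=2^{-\bar p}g(T_M)\le\phi(T_M)<1 .$$

### A. Merging the Two Triggers

Let $U(z_0)=b_0+\kappa(T)[\epsilon_0-1]_+$. By the definition of $\rho_T$,

$$U(z_0)\le1\iff b_0\le1\ \text{ and }\ \epsilon_0\le\rho_T(b_0). \tag{12}$$

Now evaluate $U$ at the pair predicted for a packet of $np$ bits that takes time $T_M$ to arrive:

$$F_p(z_0)=U\big(\tilde b(T_M,z_0),\ 2^{-p}g(T_M)\epsilon_0+\alpha(T_M)\big),\qquad F=F_{\bar p}.$$

Since $\rho_T\ge1$ on $[0,1]$, (12) gives

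$$F_p(z_0)\le1\iff\tilde b(T_M,z_0)\le1\ \text{ and }\ \bar h(T_M,z_0,p)\le1. \tag{13}$$

Both equivalences also hold with all inequalities strict. So *the trigger (9) fires exactly when $F(z(t))\ge1$.*

By (7), $F$ is the maximum of two affine functions of $z_0$. In both, the coefficient of $b_0$ is $e^{-wT_M}\in(0,1)$. The coefficients of $\epsilon_0$ are $\chi$ and $\chi+\lambda\kappa(T)$, which lie in $[\chi,2\kappa(T)]$.

### B. Analysis of the Performance Ratio

We begin with a property of the shape of the prediction.

**Lemma III.1** *(Maximum at an Endpoint).* For $\mu\ge0$, let $\eta(\tau)=\tilde b(\tau,z_0)+\mu\alpha(\tau)$. Once $\dot\eta$ is nonnegative, it stays nonnegative. In particular, $\eta\le\max\{\eta(0),\eta(T_M)\}$ on $[0,T_M]$.

*Proof.* The function $\dot\eta+w\eta=f(\cdot,\epsilon_0)+\mu(\dot\alpha+w\alpha)$ is nondecreasing. Hence $\frac{d}{d\tau}(e^{w\tau}\dot\eta)=e^{w\tau}(\ddot\eta+w\dot\eta)\ge0$. ∎

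Along the closed loop, $\dot V=-x^TQx-2x^TPBKx_e+2x^TPv$. Using $\lambda_m(P)\|x\|_2^2\le V\le\lambda_M(P)\|x\|_2^2$ and (4), we obtain

$$\dot b\le-wb+\sqrt b\,\Big(\frac{W\|x_e\|_2}{c\sqrt{nV_d}}+c_1\Big). \tag{14}$$

Comparing (14) with (6) gives the next result, proved in the appendix.

**Lemma III.2** *(Validity of the Prediction).* Let $t\in[r_k,t_{k+1}]$ satisfy $b(t)\le1$ and $\tilde b(T_M,z(t))\le1$. Then

$$b(t+\tau)\le\tilde b(\tau,z(t))\le1$$

for all $\tau\in[0,T_M]$ with $t+\tau\le r_{k+1}$.

### C. Effect of a Transmission

Assumption (A) keeps $F$ away from $1$ on the trapezoid $\{U\le1\}$. The calculation is in the appendix.

**Lemma III.3** *(Margin on the Trapezoid).* If $U(z_0)\le1$ and $\tau\in[0,T_M]$, then

$$\tilde b(\tau,z_0)\le y_1(\tau),\qquad \bar h(\tau,z_0,\bar p)\le\phi(\tau).$$

Consequently, $q_0=\max\{F(z_0):z_0\in\mathbb R^2_{\ge0},\ U(z_0)\le1\}<1$.

Since $F$ is convex and increasing, $q_0=\max\{F(1,1),F(0,\rho_T(0))\}$. Set

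$$q=\max\{q_0,\ 1-\chi(1-\lambda)\}<1 .$$

The next lemma is the key step. It handles every delay by checking only the two extreme ones.

**Lemma III.4** *(Drop of the Trigger Function).* Suppose $b_0\le1$ and $F_p(z_0)\le F(z_0)=1$. Let

$$\psi=2^{-p}g(T_M)\epsilon_0,\qquad \zeta(\tau)=\big(\tilde b(\tau,z_0),\ \psi+\alpha(\tau)\big).$$

Then $F(\zeta(\tau))\le q$ for all $\tau\in[0,T_M]$.

*Proof.* Along $\zeta$, each affine piece of $F$ has the form treated in Lemma III.1, up to a positive factor and an additive constant. It therefore suffices to check $\tau=T_M$ and $\tau=0$.

At $\tau=T_M$ we have $U(\zeta(T_M))=F_p(z_0)\le1$, so $F(\zeta(T_M))\le q_0$.

At $\tau=0$ we have $\zeta(0)=(b_0,\psi)$. If $\psi\le1$, then $U(\zeta(0))\le1$, so $F(\zeta(0))\le q_0$. If $\psi>1$, the inequality $F_p(z_0)\le F(z_0)$ reads

$$0<\psi+\alpha(T_M)-1\le[\lambda\epsilon_0+\alpha(T_M)-1]_+ .$$

Thus $\psi\le\lambda\epsilon_0$, and in particular $\epsilon_0>1$. Since the slopes of $F$ in its second argument are at least $\chi$,

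$$F(b_0,\psi)\le F(z_0)-\chi(\epsilon_0-\psi)\le1-\chi(1-\lambda).\qquad∎$$

### D. Stabilization with Non-Instantaneous Transmission

Define

$$\omega=\max\{\|A\|_2,\|A\|_\infty\}+\frac\beta2,\qquad L=\frac W\chi+c_1+2\kappa(T)\Big(\frac\omega\chi+\gamma\Big).$$

**Theorem III.5** *(Corrected Form of [1, Theorem V.4]).* Consider the system (1)–(3) with the design (9)–(10). Assume (5), (A), and (C1)–(C3), together with $V(x(t_0))\le V_d(t_0)$ and $\bar h(T_M,z(t_0),\bar p)\le1$. At each transmission, let $p_k$ be any integer in $[\underline{p_k},\bar p]$. Then:

1. This choice is always possible, that is, $\underline{p_k}\le\bar p$ at every transmission.
2. For $k\in\mathbb N$ with $t_k<\infty$, both $t_{k+1}-t_k$ and $r_{k+1}-r_k$ are at least $(1-q)/L>0$.
3. $V(x(t))\le V_d(t)$ for all $t\ge t_0$, so the origin is exponentially practically stable.

*Proof.* We show by induction that $b(r_k)\le1$ and $F(z(r_k))\le1$, and that $F(z(r_k))\le q$ when $k\ge1$. For $k=0$, this follows from (13), (C2), and the initial hypotheses. Assume it holds for $k$.

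*Up to the next reception.* The signal $z$ is continuous between updates, so the trigger keeps $\tilde b(T_M,z(t))\le1$ on $[r_k,t_{k+1}]$. Apply Lemma III.2 successively at those times $r_k,r_k+T_M,r_k+2T_M,\dots$ that precede $t_{k+1}$, and then at $t_{k+1}$. This gives $b\le1$ on $[r_k,r_{k+1}]$.

If $t_{k+1}=\infty$, the same argument gives $b\le1$ on $[r_k,\infty)$ and the induction ends. Otherwise, (13) and continuity give $F(z(t_{k+1}))=1$. By (13) again, $\underline{p_{k+1}}\le\bar p$.

*At the reception.* Write $z_0=z(t_{k+1})$, $p=p_{k+1}$, and $\Delta=\Delta_{k+1}$. Since $p\ge\underline{p_{k+1}}$, we have $F_p(z_0)\le1$. Lemma III.2, (3), and (4) yield

$$z(r_{k+1})\le\big(\tilde b(\Delta,z_0),\ 2^{-p}g(\Delta)\epsilon_0+\alpha(\Delta)\big). \tag{15}$$

By (C3), the right-hand side is at most $\zeta(\Delta)$. As $F$ is increasing, Lemma III.4 gives $F(z(r_{k+1}))\le q$. This completes the induction and proves claim 1.

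*Separation of events.* On $[r_k,t_{k+1}]$ we have $b\le1$ and $\chi\epsilon\le\tilde b(T_M,z)\le1$. The bound $\|e^{A(s+s')}\|_\infty\le e^{\|A\|_\infty s'}\|e^{As}\|_\infty$ for $s'\ge0$ shows that the locally Lipschitz function $d_e$ in (3) satisfies $\dot d_e\le(\omega-\beta/2)d_e+\nu$. Together with (4), (14), and $\|x_e\|_2\le\sqrt n\,d_e$, this gives

$$\dot b\le W\epsilon+c_1\le\frac W\chi+c_1,\qquad \dot\epsilon\le\omega\epsilon+\gamma\le\frac\omega\chi+\gamma .$$

The bounds on the slopes of $F$ now imply $F(z(t))\le F(z(r_k))+L(t-r_k)$. For $k\ge1$, $F$ must climb from at most $q$ to $1$, so $t_{k+1}-r_k\ge(1-q)/L$. Claim 2 follows because $t_k\le r_k\le t_{k+1}\le r_{k+1}$.

Finally, by claim 2, the intervals on which we proved $b\le1$ cover $[t_0,\infty)$. This is claim 3. ∎

Condition (C3) was used only once, just after (15). It can be removed by testing the channel over the whole horizon.

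**Corollary III.6** *(Arbitrary Admissible Delays).* Replace $\bar h(T_M,\cdot,\cdot)$ by $\sup_{\tau\in[0,T_M]}\bar h(\tau,\cdot,\cdot)$ in (9), in (10), and in the initial hypothesis. Then Theorem III.5 holds without (C3), with $q$ replaced by another constant $q'<1$.

*Proof.* Replace $F_p(z_0)$ by

$$F'_p(z_0)=\max\Big\{\tilde b(T_M,z_0),\ \max_{\tau\in[0,T_M]}\Big[\tilde b(\tau,z_0)+\kappa(T)\big(2^{-p}g(\tau)\epsilon_0+\alpha(\tau)-1\big)\Big]\Big\}.$$

If $b_0\le1$ and $\tilde b(T_M,z_0)\le1$, Lemma III.1 makes the denominator of $\bar h(\tau,z_0,p)$ at least $1$ on $[0,T_M]$. Hence, for $b_0\le1$, (13) and its strict version hold for $F'_p$ and the new test.

By Lemma III.3 and (11), the maximum $q'$ of $F'_{\bar p}$ on $\{U\le1\}$ is less than $1$. Since $2^{-\bar p}g\le\phi<1$ on $[0,T_M]$, the slopes of $F'_{\bar p}$ in its two arguments lie in $[0,1]$ and $[0,2\kappa(T)]$, respectively.

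The proof of the theorem therefore applies, with one change at the reception. There, $F'_p(z_0)\le1$ evaluated at $\tau=\Delta$, together with (15) and $b(r_{k+1})\le1$, gives $U(z(r_{k+1}))\le1$. Thus $F'_{\bar p}(z(r_{k+1}))\le q'$. ∎

## IV. Counterexamples

Each example satisfies all hypotheses stated in [1, Theorem V.4] and two of the conditions (C1)–(C3). In all of them, $t_0=0$, $\nu=V_0=0$, $V_d(0)=1$, and the delay does not depend on the packet size.

*Failure without (C2):* Take $n=1$ and

$$A=B=P=1,\quad K=-3,\quad Q=4,\quad \beta=2,\quad a=\tfrac32,\quad T=1,\quad \bar p=3 .$$

Then $W=1$ and $c=1/6$. Let $x(0)=d_e(0)=1$ and $\hat x(0)=0$, so that $z(0)=(1,6)$. As $T_M\to0$, $\bar h(T_M,z(0),3)\to3/4$. The stated hypotheses thus hold for $\Delta\equiv T_M$ with $T_M>0$ small.

No packet arrives before time $T_M$, so $u=0$ until then. Hence $V(x(t))=e^{2t}>e^{-2t}=V_d(t)$ on $(0,T_M]$, and claim 3 fails.

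*Failure without (C1):* Take the same data with $\Delta\equiv T_M=0$. The first test in (9) becomes $b(t)\ge1$, and updates do not change $b$. Hence $t_k=r_k=0$ for all $k$, and claim 2 fails. The separate rule for instantaneous communication in [1, Theorem IV.7] also tests the sign of $\dot b$, and this example does not apply to it.

*Failure without (C3):* For $\ell\ge2$, take

$$A=\begin{bmatrix}0&\ell\\-1/\ell&0\end{bmatrix},\quad B=P=I_2,\quad K=-A-I_2,\quad Q=2I_2,\quad \beta=\tfrac1{10},\quad T_M=\pi .$$

Then $w=1.9$ and $g(\tau)=(|\cos\tau|+\ell|\sin\tau|)e^{\tau/20}$. Choose $W$ so that $\chi=2/3$. Since $\chi\ge W(1-e^{-w\pi})/w$, we have $W<w$, which corresponds to some $a>1$.

We have $y_1(\pi)=e^{-w\pi}+2/3<1$. By the calculation in Lemma III.1, $y_1\ge1$ from $\Gamma$ onward, so $\Gamma>\pi$. Take any $T>\pi$. Because $\alpha=0$, the function $\phi$ is proportional to $2^{-\bar p}$, so $T^*>\pi$ for large $\bar p$. Thus (A) holds for the delay

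$$\Delta(t,p)=\begin{cases}\pi/2,&t<\pi/2,\\ 0,&t\ge\pi/2.\end{cases}$$

Start from $x(0)=\hat x(0)=0$ and $d_e(0)=c$. Before $r_1$, we have $z(t)=(0,g(t))$. Since $\lambda\le e^{\pi/20}/2<2/3$, we have $F(0,\epsilon_0)=2\epsilon_0/3$ for $\epsilon_0\le3/2$. So the initial hypotheses and (C2) hold, and $t_1<\pi/2$ is the first time at which $g=3/2$.

At that time $\bar h(\pi,z(t_1),1)=\frac34e^{\pi/20}<1$, so $p_1=1$ is allowed. With this choice,

$$z(r_1)=\big(0,\tfrac34g(\pi/2)\big),\qquad Y:=\tilde b(\pi,z(r_1))=\tfrac\ell2e^{\pi/40}>1 .$$

The trigger fires immediately, so $r_2=t_2=r_1$ and claim 2 fails.

Claim 1 can fail as well. Choose $\ell$ so large that $Y>1+\kappa(\pi)=1+\frac23e^{w\pi}$, and let $T_0>\pi$ solve $1+\kappa(T_0)=Y$. Fix $\bar p$ so that (A) holds for all $T\in[T_0,T_0+1]$. As $T\downarrow T_0$, the denominator $\rho_T(Y)$ decreases to $0$ while $z(r_1)$ is unchanged. Hence $\underline{p_2}>\bar p$ for $T>T_0$ close enough to $T_0$.

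## V. Conclusions

Under conditions (C1)–(C3), the main theorem of [1] follows from two facts about one piecewise-affine function: it drops by a fixed amount with each packet, and it rises at a bounded rate. The resulting separation time is explicit and does not depend on the initial condition or the disturbance signal. None of the three conditions can simply be deleted, although (C3) is unnecessary for the design of Corollary III.6. We do not claim that they are the weakest possible conditions for the unmodified design.

## Appendix

*Proof of Lemma III.2.* Let $y(\tau)=\tilde b(\tau,z(t))$. By Lemma III.1, $y\le1$ on $[0,T_M]$. Until the next update, $\dot x_e=Ax_e+v$, so

$$\|x_e(t+\tau)\|_2\le\sqrt n\,e^{\|A\|_2\tau}d_e(t)+\nu\int_0^\tau e^{\|A\|_2s}ds .$$

With (4), inequality (14) becomes $\dot b\le-wb+\sqrt b\,f(\tau,\epsilon(t))$ at time $t+\tau$.

Let $D(\tau)=b(t+\tau)-y(\tau)$. Wherever $D>0$, we have $\sqrt b\le\sqrt{1+D}\le1+D$, and subtracting (6) gives $\dot D\le f(\tau,\epsilon(t))\,D$. Since $D(0)=0$, Grönwall's inequality applied to $[D]_+$ yields $D\le0$. ∎

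*Proof of Lemma III.3.* Let $y=\tilde b(\tau,z_0)$. By (7) and $\kappa(\tau)\le\kappa(T)$,

$$e^{w\tau}\big(y-y_1(\tau)\big)=b_0-1+\kappa(\tau)(\epsilon_0-1)\le U(z_0)-1\le0 .$$

This is the first inequality. With (11), it gives $\rho_T(y)\ge\rho_T(y_1(\tau))\ge1$.

By (12), $\epsilon_0\le\rho_T(b_0)\le\rho_T(0)$. Dropping the nonpositive term $-wy$ in (6) and integrating gives $y\le b_0+\kappa(T)J(\tau)$. Therefore

$$\epsilon_0\le\rho_T(b_0)\le\rho_T(y)+J(\tau)\le\big(1+\rho_T(0)J(\tau)\big)\rho_T(y).$$

Substituting these bounds in (8) gives $\bar h(\tau,z_0,\bar p)\le\phi(\tau)$.

Finally, take $\tau=T_M>0$. By (11) and the strict version of (13), the continuous function $F$ is less than $1$ on the compact set $\{U\le1\}\cap\mathbb R^2_{\ge0}$. Hence $q_0<1$. ∎
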